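# Multi-User Privacy Mechanism Design with Vanishing Loss: A Source-Independent Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the multi-user privacy problem of Zamani, Oechtering and Skoglund. The private and useful data form $N$ independent pairs $(X_i,Y_i)$ over bounded alphabets. Each of $K$ users demands a sub-vector of $Y$, and one message $U$ with $I(X;U)\le\epsilon$ is released to all of them. The users' weights are scaled so that each component carries total weight at most one. A water-filling bound on the weighted sum-utility is attained when each $X_i$ is a function of $Y_i$. For general sources, the gap between the known bounds is linear in $N$.

We characterize the demands for which the water-filling bound is attained within $o(N)$ for every $\epsilon$, with no restriction on the number of users or their overlaps. If the bound is attained at $\epsilon=0$ for one i.i.d. source with positive excess functional information, then it is attained for all sources and all $\epsilon$. This happens if and only if there is a binary code that is nearly uniform on a random half of its coordinates but has, on average, only half a bit per coordinate on the demanded sets. Finally, we evaluate the criterion for algebraic demands and show that overlap statistics of order $N^{o(1)}$ do not determine the trade-off within $o(N)$.

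## I. Introduction

Mutual information is a standard measure of both privacy and utility in data disclosure. The privacy funnel is formulated in [2], and its zero-leakage case is treated in [3]. For an agent who observes the private data, mechanisms based on the Functional Representation Lemma (FRL) are given in [4] and extended to positive leakage in [5].

With one user and no leakage, the best utility is $H(Y|X)-\Psi$, where $\Psi$ is the excess functional information of [6]. The Strong Functional Representation Lemma (SFRL) [6] shows that $\Psi$ is at most logarithmic in $I(X;Y)$. Hence one user who demands $N$ components loses $o(N)$. Sources with $\Psi=0$ are studied in [7].

The closest works are [8] and [1], where several users demand overlapping sub-vectors of independent components. In [8], each $X_i$ is a function of $Y_i$, and privatizing the components in parallel is shown to be optimal. In [1], the correlation within each pair is arbitrary. The bounds obtained there differ by a sum over the components, and their parallel mechanisms lose at least $\Psi$ per demanded component at zero leakage.

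This leaves open when one release can do for many users what the SFRL does for one. For a fixed number of users, the SFRL can be applied to each cell of the Venn diagram of the demands. With many users the cells may be single components, and coding across them can help one user while making the release useless to another.

In this paper we answer the question to first order in $N$, for independent components over bounded alphabets.

- Theorem 1 converts a nearly optimal mechanism for any one i.i.d. source with $\Psi>0$ into a nearly optimal mechanism for any other source with the same demands. Nothing is assumed about the structure of the given mechanism.
- Theorem 2 gives a necessary and sufficient condition for vanishing loss that involves only the demands.
- Theorem 3 evaluates the condition for two algebraic classes. Demands given by Boolean polynomials of degree $d$ in the bits of the component index always have vanishing loss if and only if $d=o(\sqrt{\log N})$.

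The main idea is that a good mechanism for a source with $\Psi>0$ must mix the components: only a few sets of outputs can be computed from their own inputs. Repeating the mechanism therefore spreads any difference between two data vectors, while the demanded sets stay almost self-contained. After this, each component can be hashed separately.

The hashing step is a form of random binning [9], [10], and resembles concatenation with random inner codes [11]. Appendix A uses the telescoping method of [12]. The dimension count for Reed–Muller codes in Section III-D goes back to [13] and is related to the nesting property in [14]. Small families of sets on which every nonnegative submodular function is large are studied in [16], [17]. Appendix C uses a comparison of that kind as a tool, and we claim no novelty for it.

## II. System Model and Problem Formulation

The pairs $(X_i,Y_i)$, $i\in[N]$, are independent, and each variable takes at most $q$ values. The pairs need not be identically distributed. Logarithms are binary, and $Y_S=(Y_i)_{i\in S}$.

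User $k\in[K]$ demands $Y_{S_k}$ and has weight $\lambda_k\ge0$. We call $\mathcal D=(S_k,\lambda_k)_{k\in[K]}$ a *demand system* and write
$$
\langle g(S)\rangle=\sum_k\lambda_k\,g(S_k),\qquad \mu_i=\sum_{k:\,i\in S_k}\lambda_k,\qquad \Omega_t=\{i:\mu_i>t\}.
$$
The weights are scaled so that $\mu_i\le1$ for all $i$. The problem of [1] is
$$
h_\epsilon^K=\sup_{P_{U|XY}:\ I(X;U)\le\epsilon}\langle I(Y_S;U)\rangle ,
$$
where $U$ may be taken finite. We compare it with
$$
h^*_\epsilon=\sum_i\mu_iH(Y_i|X_i)+\int_0^1\min\{\epsilon,\ I(X_{\Omega_t};Y_{\Omega_t})\}\,dt .
$$
The integral is a water-filling term. It spends the leakage on the components in decreasing order of $\mu_i$, giving at most $I(X_i;Y_i)$ to component $i$.

For a pair $(A,Z)\sim P$ on finite alphabets, with $A$ private, let
$$
\Psi(P)=H(Z|A)-\max_{W:\ I(A;W)=0}I(Z;W).
$$
When all $N$ components have law $P$, the *loss* is $\ell_P(\mathcal D)=(h_0^*-h_0^K)/N$. We will use the identity
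$$
H(Z|W)=I(A;Z)+H(Z|A,W)+I(A;W|Z)-I(A;W).\tag{1}
$$

**Remark 1.** By (1), $\Psi(P)=0$ if and only if some $W$ satisfies $I(A;W)=H(Z|A,W)=I(A;W|Z)=0$. If $P$ has full support, the last two conditions make $Z$ a function of $W$. Thus $\Psi(P)>0$ for every dependent pair with full support.

**Remark 2.** In the *erasure source* $P_e$, the variable $Z$ is a fair bit and $A$ is $Z$ erased with probability $1/2$. Here $I(A;W)=I(A;W|Z)=0$ gives $P_{W|Z=z}=P_{W|A=z}=P_W$, so $I(Z;W)=0<H(Z|A)$. Hence $\Psi(P_e)>0$.

**Remark 3.** If $\Psi(P)=0$, a parallel mechanism gives $\ell_P(\mathcal D)=0$ for every $\mathcal D$. The assumption $\Psi(P)>0$ below therefore cannot be dropped.

Throughout, $\omega$ denotes a nondecreasing function with $\omega(\eta)\to0$ as $\eta\to0$. It may change from line to line. It depends only on $q$ and, when a reference source $P$ is present, on $P$. It never depends on $N$, $K$ or $\mathcal D$.

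## III. Main Results

We first show that $h^*_\epsilon$ is an upper bound. We then transfer mechanisms between sources, characterize when the bound is tight, and study special demands.

### A. Upper bound on $h_\epsilon^K$

Let $g$ be a submodular set function with $g(\emptyset)=0$. Order the components by decreasing $\mu_i$. Averaging $g(S)\ge\sum_{i\in S}(g([i])-g([i-1]))$ over the users gives the following form of Shearer's inequality (see [18]):
$$
\langle g(S)\rangle\ge\int_0^1g(\Omega_t)\,dt.\tag{2}
$$

**Lemma 1.** For every source, demand system and $\epsilon\ge0$, we have $h_\epsilon^K\le h_\epsilon^*$.

*Proof.* The $Y_i$ are independent, so $-I(Y_S;U)$ is submodular. Apply (2) together with
$$
I(Y_S;U)\le H(Y_S|X_S)+\min\{I(X;U),\ I(X_S;Y_S)\}.\qquad∎
$$

### B. Lower bounds on $h_\epsilon^K$

We use four known facts.

- *FRL* [4], [6]. For finite $(A,Z)$ there is a finite $V$, independent of $A$, such that $Z$ is a function of $(A,V)$.
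- *Continuity* [19]. If $G$ has a bounded alphabet and the law of $(G,W)$ changes by $\eta$ in total variation, then $H(G|W)$ changes by at most $\omega(\eta)$, whatever the alphabet of $W$.
- *Marton's inequality* [20]. A law $Q$ and a product law $\pi$ on $N$ coordinates can be coupled with expected Hamming distance at most $\sqrt{N D(Q\|\pi)}$.
- *Fano's inequality.* If strings $G,G'$ of length at most $N$ over bounded alphabets have expected Hamming distance at most $\eta N$, then $\sum_iH(G_i|G_i')\le N\omega(\eta)$.

For a random set $T$, let $T_i$ be the indicator of $i\in T$. Let $G_i^T$ equal $G_i$ if $T_i=1$ and a blank symbol otherwise.

**Lemma 2.** Let $(F_i,G_i)$ be at most $N$ independent pairs over bounded alphabets. If $I(T;F,G)\le\eta N$, then
$$
H(G_T|F,T)\le\mathbb E\sum_{i\in T}H(G_i|F_i)+N\omega(\eta).
$$
If the $G_i$ are numbers in $[0,q]$, then also $\big|\mathbb E\sum_{i\in T}(G_i-\mathbb EG_i)\big|\le N\omega(\eta)$.

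*Proof.* Independence gives $\sum_iI(T_i;F_i,G_i)\le\eta N$, so all but $\sqrt\eta N$ terms are at most $\sqrt\eta$. For these indices, Pinsker's inequality puts the law of $(T_i,F_i,G_i)$ within $\eta^{1/4}$ of $P_{T_i}\times P_{F_iG_i}$. This proves the second claim. The first follows from continuity and $H(G_T|F,T)\le\sum_iH(G_i^T|F_i,T_i)$. ∎

The next lemma removes a small leakage, uniformly over all demand systems.

**Lemma 3.** $h^K_{\eta N}\le h^K_0+N\omega(\eta)$.

*Proof.* Let $I(X;U)\le\eta N$. Apply Marton's inequality to $P_{X|U=u}$ and $P_X$ for each $u$. This gives $\tilde X\sim P_X$, independent of $U$, at expected distance at most $\sqrt\eta N$ from $X$. By Fano's inequality,
$$
\mathbb E\,D(P_{Y|X\tilde X}\|P_{Y|X})=I(Y;\tilde X|X)\le H(\tilde X|X)\le N\omega(\eta).
$$
Given $(X,\tilde X)$, use Marton's inequality again to couple $Y$ with a sample from the product law $P_{Y|X}(\cdot|X)$. Redraw that sample from $P_{Y_i|X_i}(\cdot|\tilde X_i)$ wherever $\tilde X_i\ne X_i$, and call the result $\tilde Y$.

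Then $(\tilde X,\tilde Y)\sim P_{XY}$, and $\tilde Y$ is at expected distance at most $N\omega(\eta)$ from $Y$. Thus $P_{U|\tilde X\tilde Y}$ is a mechanism with zero leakage, and
$$
I(\tilde Y_S;U)\ge I(Y_S;U)-\sum_{i\in S}H(\tilde Y_i|Y_i).
$$
Sum over the users, and use $\mu_i\le1$ and Fano's inequality. ∎

We now state the mixing property. The set $T$ in it is allowed to depend weakly on the data, which is essential later.

**Lemma 4.** Let $(A_i,Z_i)$, $i\le n\le N$, be i.i.d. with law $P$, where $\Psi(P)>0$. Let $V$ be independent of $A$, with $Z=f(A,V)$ and $I(A;V|Z)\le\eta N$. If a random set $T\subseteq[n]$ satisfies
$$
I(T;A,V)\le\eta N,\qquad H(Z_T|A_T,V,T)\le\eta N,
$$
then $H(T)\le N\omega(\eta)$.

*Proof.* See Appendix A. ∎

**Theorem 1.** Let $\Psi(P)>0$ and $\ell_P(\mathcal D)<\eta$. For every source $(X,Y)$ with independent components and alphabets of size at most $q$, there is a $U$, generated from $Y$ and independent randomness only, such that
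$$
I(X;U)\le N\omega(\eta),\qquad \langle I(Y_S;U)\rangle\ge\sum_i\mu_iH(Y_i|X_i)-N\omega(\eta).
$$

*Proof.* See Appendix B. ∎

### C. Tightness of the upper bound

Let $C$ be a random vector in $\{0,1\}^N$. Define
$$
\Delta(C)=\frac N2-2^{-N}\sum_{B\subseteq[N]}H(C_B),\qquad 
\Theta(C)=\Big\langle H(C_S)-\frac{|S|}2\Big\rangle,
$$
and
$$
\beta(\mathcal D)=\frac1N\min_C\ \max\{\Delta(C),\Theta(C)\}.
$$
The quantity $\Delta(C)\ge0$ is the gap between the capacity of $N$ uses of the erasure channel with parameter $1/2$ and the information that $C$ sends through it. The quantity $\Theta(C)$ is small when the demanded sets carry only half a bit per coordinate. Note that $\beta$ involves no source.

Averaging $H(C_S)\ge H(C_B)-|B\setminus S|$ over $B$ gives
$$
H(C_S)\ge|S|/2-\Delta(C)\quad\text{for all }S.\tag{3}
$$
By (2), it follows that $\Theta(C)\ge-\Delta(C)$.

**Theorem 2.** Let $\mathcal D$ be any demand system with $\mu_i\le1$.

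**(a)** If $\beta(\mathcal D)<\eta$, then for every source with independent components and alphabets of size at most $q$, and every $\epsilon\ge0$,
$$
h^*_\epsilon-N\omega(\eta)\le h^K_\epsilon\le h^*_\epsilon .
$$
Here $\omega$ depends only on $q$. An agent who does not observe $X$ achieves the same lower bound with leakage at most $\epsilon+N\omega(\eta)$.

**(b)** If $\Psi(P)>0$ and $\ell_P(\mathcal D)<\eta$, then $\beta(\mathcal D)\le\omega(\eta)$. Here $\omega$ depends only on $P$.

*Proof.* (a) Let $(A,Z)$ be i.i.d. with law $P_e$. Take an independent $C$ attaining $\beta(\mathcal D)$, and release the code offset $V=Z\oplus C$, as in [21]. Since $V$ is independent of $C$, we have $I(Z_S;V)=|S|-H(C_S)$. The unerased set is uniform and independent of $(Z,V)$. Hence
$$
I(A;V)=\Delta(C)<\eta N,\qquad \langle I(Z_S;V)\rangle>\tfrac12\sum_i\mu_i-\eta N.
$$
Lemma 3 gives $\ell_{P_e}(\mathcal D)\le\omega(\eta)$. Now apply Theorem 1 with $P=P_e$, followed by Lemma 3. This proves the claim for every source at $\epsilon=0$.

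For general $\epsilon$, order the components by decreasing $\mu_i$ and put $\epsilon_a=\sum_{i\le a}I(X_i;Y_i)$. Release $Y_1,\dots,Y_a$, and apply the zero-leakage result to the source whose first $a$ components are replaced by constants. The leakage is $\epsilon_a$, and the utility is at least
$$
\sum_i\mu_iH(Y_i|X_i)+\sum_{i\le a}\mu_iI(X_i;Y_i)-N\omega(\eta)=h^*_{\epsilon_a}-N\omega(\eta).
$$
The function $h^*_\epsilon$ is affine between consecutive $\epsilon_a$ and constant beyond $\epsilon_N$. Time sharing with a disclosed coin therefore covers every $\epsilon$. Omitting the second use of Lemma 3 gives the statement for an agent who does not observe $X$.

(b) Apply Theorem 1 with $(X,Y)$ equal to the erasure source. Since $U$ is generated from $Y$, the unerased set is independent of $(Y,U)$. Let $C^u$ have law $P_{Y|U=u}$. Then
$$
\sum_uP_U(u)\Delta(C^u)=I(X;U),\qquad 
\sum_uP_U(u)\Theta(C^u)=\tfrac12\sum_i\mu_i-\langle I(Y_S;U)\rangle .
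$$
Both are at most $N\omega(\eta)$. Since $\Delta\ge0$ and $\Theta\ge-\Delta$, we have $\max\{\Delta,\Theta\}\le\Theta+2\Delta$. Some $u$ therefore gives the claim. ∎

**Corollary 1.** For a sequence of demand systems $\mathcal D_N$ with $\mu_i\le1$, the following are equivalent.

1. $\ell_P(\mathcal D_N)\to0$ for one $P$ with $\Psi(P)>0$.
2. $\beta(\mathcal D_N)\to0$.
3. For each $q$, we have $h^K_\epsilon=h^*_\epsilon-o(N)$, uniformly over all $\epsilon\ge0$ and all sources with independent components and alphabets of size at most $q$.

We call such a sequence *lossless*.

**Remark 4.** For an i.i.d. source at $\epsilon=0$, a parallel mechanism falls short of $h_0^*$ by at least $\Psi(P)\sum_i\mu_i$. For lossless demands with $\sum_i\mu_i=\Omega(N)$ and $\Psi(P)>0$, parallel privatization is therefore suboptimal by an amount linear in $N$.

### D. Special case: algebraic demands

In this subsection $N=2^m$, the components are indexed by $\mathbb F_{2^m}\cong\mathbb F_2^m$, and the weights sum to one. We write $\mathrm{Tr}$ for the trace to $\mathbb F_2$.

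Identify an exponent $e\in\{0,\dots,N-1\}$ with its cyclic string of $m$ binary digits. Let $\nu(e)$ be integer-valued, invariant under rotation, and nondecreasing in each digit. Let $\mathcal C_\tau$ be the space of functions $\mathbb F_{2^m}\to\mathbb F_2$ whose reduced polynomials contain only monomials $z^e$ with $\nu(e)\le\tau$. This is an affine-invariant binary code of dimension $|\{e:\nu(e)\le\tau\}|$ [22]. In particular, its permutation group is doubly transitive.

We use the main theorem of [15]. Consider binary linear codes with doubly transitive permutation groups, increasing lengths, and rates tending to $R\in(0,1)$. On an erasure channel with any fixed parameter below $1-R$, their bit erasure probability under MAP decoding tends to zero.

**Lemma 5.** Suppose the indicator $g$ of every demanded set satisfies $g\,\mathcal C_\tau\subseteq\mathcal C_{\tau+s}$ for all $\tau$, where $s\ge1$. Suppose also that $s\max_\tau\Pr\{\nu(e)=\tau\}\to0$ for uniform $e$. Then the demands are lossless.

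*Proof.* Let $\tau$ be a median of $\nu$, so that the rates of $\mathcal C_\tau$ and $\mathcal C_{\tau+s}$ tend to $1/2$. Let $C$ be uniform on $\mathcal C_\tau$. By [15], a random set of density $1/2+\delta$ leaves $o(N)$ bits of uncertainty about $C$. Thinning that set to density $1/2$ loses at most $\delta N$ bits on average. As $\delta$ is arbitrary, $\Delta(C)=o(N)$.

For a demanded set $S$ with indicator $g$,
$$
H(C_S)+H(C_{S^c})=\dim\big(g\,\mathcal C_\tau\oplus(1+g)\,\mathcal C_\tau\big)\le\dim\mathcal C_{\tau+s}=N/2+o(N).
$$
Applying (3) to $S^c$ gives $H(C_S)\le|S|/2+o(N)$, uniformly in $S$. Thus $\beta\to0$. ∎

**Theorem 3.** Let $m\to\infty$, with weights summing to one.

**(a)** Let $t=N^{o(1)}$. Every sequence of demand systems whose sets have the form $\{z:\mathrm{Tr}\,p(z)=1\}$, with $p\in\mathbb F_{2^m}[z]$ of degree less than $t$, is lossless.

**(b)** Consider sets $\{z\in\mathbb F_2^m:g(z)=1\}$, where $g$ is a Boolean polynomial of degree at most $d=d(m)$. All sequences of demand systems made of such sets are lossless if and only if $d=o(\sqrt m)$.

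*Proof.* For sufficiency in (b), let $\nu$ be the number of ones. Then $\mathcal C_\tau$ is the Reed–Muller code of order $\tau$, and $\max_\tau\Pr\{\nu=\tau\}=O(m^{-1/2})$. Lemma 5 applies with $s=\max\{d,1\}$. Necessity is proved in Appendix C.

For (a), choose an integer $b=o(m)$ with $b\ge\max\{\sqrt m,\log t\}$. For an integer $a\le b$, consider the positions of $e$ at which a block $1^a$ starts. Let $\nu(e)$ be the largest number of such positions with pairwise cyclic distance at least $2b$. This function is rotation invariant and nondecreasing.

We first show that $s=2$ works. The exponents of $\mathrm{Tr}\,p$ are rotations of numbers below $2^b$. Multiplying monomials adds their exponents with end-around carry. Adding one of these exponents to $e$ can change a window of $b$ digits. Outside that window, the carry turns at most one zero into a one. Every new block $1^a$ meets the window or contains that digit. A $2b$-separated family has at most one block of each kind, so $\nu$ increases by at most two.

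It remains to choose $a$. Fix $\theta\ge1$ and take $a$ with $\theta\le m2^{-a-1}<2\theta$. Let $\nu'$ count the cyclic occurrences of $01^a$. These cannot overlap, so the $k$th factorial moment of $\nu'$ is $(1+o(1))(m2^{-a-1})^k$. Hence $\nu'$ is asymptotically Poisson with mean in $[\theta,2\theta]$.

We have $\nu=\nu'$ unless two occurrences start within distance $2b$, or there is a run of $2b$ ones. These events have probability $O(mb4^{-a}+m4^{-b})=o(1)$. Therefore
$$
\limsup_{m\to\infty}\ \max_\tau\Pr\{\nu=\tau\}=O(\theta^{-1/2}).
$$
Let $\theta\to\infty$ slowly with $m$ and apply Lemma 5. ∎

The *overlap* of a set $F\subseteq[N]$ is $\sum_{k:F\subseteq S_k}\lambda_k$. The numbers $\mu_i$ are the overlaps of single components.

**Corollary 2.** Let $1\le t=N^{o(1)}$. There are two sequences of demand systems with equal overlaps on all sets of size at most $t$, and with the following property. For every i.i.d. source with $\Psi(P)>0$, their values of $h_0^K$ differ by at least $c_PN$ for all large $N=2^m$, where $c_P>0$.

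*Proof.* For the first system, give equal weight to all polynomials $p$ in Theorem 3(a). By interpolation, any $t$ membership indicators are independent fair bits. For the second, give equal weight to all subsets of $[N]$. The overlaps agree up to order $t$, and so do the values of $h_0^*$.

The first system is lossless. For the second, $\Delta(C)+\Theta(C)=N/4$ for every $C$, so $\beta\ge1/8$. Theorem 2(b) then bounds its loss away from zero. ∎

## IV. Conclusion

For independent components over bounded alphabets, we have shown that attaining the water-filling bound within $o(N)$ at all leakage levels is a property of the demands alone, apart from sources with $\Psi=0$. It can be tested on any one i.i.d. source with $\Psi>0$, and it is equivalent to $\beta(\mathcal D)\to0$. It holds for some demands that agree with fully independent demands on every $N^{o(1)}$ components, although it fails for fully independent demands.

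The criterion is an $N$-letter condition, and we do not give an efficient way to evaluate it in general. The converse is proved at zero leakage, and extends to leakage $o(N)$ by Lemma 3. When the criterion fails, we show that the loss does not vanish but do not determine its value.

## Appendix A: Proof of Lemma 4

Write $I_P=I(A_1;Z_1)$ and
$$
\kappa=\inf_W\big\{I(A_1;W)+H(Z_1|A_1,W)+I(A_1;W|Z_1)\big\}.
$$
The objective is the mean of a continuous function of $P_{A_1Z_1|W}$, so the infimum is attained by Carathéodory's theorem. Remark 1 gives $\kappa>0$. We bound $H(Z_T|V,T)$ from both sides.

*Upper bound.* We have
$$
H(Z_T|V,T)=H(Z_T|A_T,V,T)+H(A_T|V,T)-H(A_T|Z_T,V,T).
$$
The first term is at most $\eta N$. Since $I(T;A,Z)\le\eta N$, Lemma 2 bounds the second by $H(A_1)\mathbb E|T|+N\omega(\eta)$. For the third, Lemma 2 applied to $T^c$ gives
$$
\begin{aligned}
H(A_T|Z_T,V,T)&\ge H(A|Z,V,T)-H(A_{T^c}|Z,T)\\
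&\ge nH(A_1|Z_1)-2\eta N-H(A_1|Z_1)\,\mathbb E|T^c|-N\omega(\eta).
\end{aligned}
$$
Therefore
$$
H(Z_T|V,T)\le I_P\,\mathbb E|T|+N\omega(\eta).\tag{4}
$$

*Lower bound.* Put
$$
O_i=(Z^T_{<i},A_{>i}),\qquad W_i=(V,O_i),\qquad D_i=H(Z^T_{\le i},A_{>i}\,|\,V,T_{\le i}).
$$
The chain rule gives
$$
D_i-D_{i-1}=H(Z_i^T|W_i,T_{\le i})-H(A_i|W_i,T_{<i})-I(O_i;T_i|V,T_{<i}).
$$
Since $O_i$ is a function of $(A,V,T_{<i})$, the last terms sum to at most $I(T;A,V)$. Also $D_0=nH(A_1)$ and $D_n=H(Z_T|V,T)$. Hence
$$
H(Z_T|V,T)\ge\sum_i\Big[H(Z_i^T|W_i,T_{\le i})+H(A_1)-H(A_i|W_i,T_{<i})\Big]-\eta N.\tag{5}
$$

Fix $i$ and condition on a value of $T_{<i}$. Let $Q$ be the conditional law of $(T_i,A_i,Z_i,W_i)$, and let $p_i=Q(T_i=1)$. Compare $Q$ with
$$
Q'=Q_{T_i}\times\big(P\cdot Q_{W_i|A_iZ_i}\big),
$$
defining the kernel arbitrarily on null events. Then
$$
D(Q\|Q')=I_Q(T_i;A_i,Z_i,W_i)+D(Q_{A_iZ_i}\|P).
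$$
Averaged over $T_{<i}$ and summed over $i$, this is at most
$$
\sum_iI(T_i;A,V|T_{<i})+\sum_iI(A_i,Z_i;T)\le2\eta N.
$$
By the inequalities of Markov and Pinsker and by continuity, replacing each $Q$ by $Q'$ changes the sum in (5) by at most $N\omega(\eta)$.

Under $Q'$, the bracket in (5) equals $p_iH(Z_i|W_i)+I(A_i;W_i)$. By (1), this is
$$
p_iI_P+p_i\big[H(Z_i|A_i,W_i)+I(A_i;W_i|Z_i)\big]+(1-p_i)I(A_i;W_i),
$$
which is at least $p_iI_P+\kappa\min\{p_i,1-p_i\}$. Since $\sum_i\mathbb Ep_i=\mathbb E|T|$, comparison with (4) yields
$$
\kappa\sum_i\mathbb E\min\{p_i,1-p_i\}\le N\omega(\eta).
$$
Finally, $H(T)=\sum_i\mathbb E\,h_2(p_i)$, where $h_2$ is the binary entropy function. Its symmetry and concavity give $H(T)\le N\omega(\eta)$. ∎

## Appendix B: Proof of Theorem 1

We may assume $\eta\le1$, since otherwise a constant $U$ suffices. Put $J=\lfloor\eta^{-1/4}\rfloor$ and $\delta=1/J$, so that $\eta\le\delta^4$ and $\delta\le2\eta^{1/4}$. Write $H_i=H(Y_i|X_i)$.

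*Step 1: preparing the reference mechanism.* Let $(A,Z)$ be i.i.d. with law $P$. By assumption there is a $V$, independent of $A$, with $\langle r(S)\rangle<\delta^4N$, where
$$
r(S)=H(Z_S|V)-I(A_S;Z_S)=H(Z_S|A_S,V)+I(A_S;V|Z_S).
$$
The first expression shows that $r$ is submodular, and the second that it is nonnegative. By (2), some $t\le\delta^2$ has $r(\Omega_t)\le\delta^2N$. Fix $\Omega=\Omega_t$.

The function $g(S)=r(S\cup\Omega)-r(\Omega)$ is submodular, vanishes at $\emptyset$, and is at least $-r(\Omega)$. Submodularity of $r$ gives $r(S\cap\Omega)\le r(S)-g(S)$. Applying (2) to $g$, we obtain
$$
\langle r(S\cap\Omega)\rangle\le\delta^4N+r(\Omega)\le2\delta^2N.\tag{6}
$$

From now on all vectors are indexed by $\Omega$, and $S$ stands for $S\cap\Omega$. Discarding the other components reduces $\sum_i\mu_iH_i$ by at most $\delta^2N\log q$.

Apply the FRL to the pair $((A,V),Z)$ and append the new variable to $V$. This keeps $V$ independent of $A$ and does not increase $r$. We may thus assume
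$$
Z=f(A,V),\qquad I(A;V|Z)\le r(\Omega)\le\delta^2N.\tag{7}
$$

*Step 2: the mechanism.* We attach a growing record to each component, starting from $R_i^0=Y_i$. For $j=1,\dots,J$, draw the following independently:

- a copy $V_j$ of $V$;
- for each $i$, a function $\psi_{j,i}$ on the alphabet of $R_i^{j-1}$ whose values are i.i.d. with the law of $A_1$.

Let $\Phi_j$ denote these choices, and define
$$
A_i^j=\psi_{j,i}(R_i^{j-1}),\qquad Z^j=f(A^j,V_j),\qquad R_i^j=(R_i^{j-1},Z_i^j).
$$
Since $\Phi_j$ is independent of $R^{j-1}$, the triple $(A^j,Z^j,V_j)$ has exactly the law of $(A,Z,V)$.

Next draw independent integers $L_i\in\{\lfloor H_i\rfloor,\lceil H_i\rceil\}$ with mean $H_i$. Given $L$, draw independent uniformly random functions $\phi_i$ from the alphabet of $R_i^J$ to $\{0,1\}^{L_i}$. The collection $\Pi=(\Phi_1,\dots,\Phi_J,L,\phi)$ is independent of $(X,Y)$. The disclosed data is
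$$
U=(\Pi,M),\qquad M_i=\phi_i(R_i^J).
$$
For every $S$, the chain rule gives
$$
H(M_S|Y_S,\Pi)\le\sum_{j=1}^JH(Z^j_S|A^j_S,V_j)\le J\,r(S).\tag{8}
$$

*Step 3: an agreement set of small entropy.* Let $\bar Y$ be a conditionally independent copy of $Y$ given $(X,U)$. Barred variables are computed from $\bar Y$ with the same $\Pi$. Since $(X,\bar Y,U)$ has the law of $(X,Y,U)$, we have $\bar M=M$.

The sets $\mathcal T_j=\{i:R_i^j=\bar R_i^j\}$ decrease with $j$, so
$$
\sum_j\mathbb E|\mathcal T_{j-1}\setminus\mathcal T_j|\le N.
$$
With $G_j=(Y,\bar Y,\Phi_{<j})$, we also have
$$
\sum_jI(\Phi_j;G_j)=\sum_jI(\Phi_j;\bar Y|Y,\Phi_{<j})\le H(\bar Y)\le N\log q.
$$
Put $\delta'=\delta(1+\log q)$. There is then a fixed $j$ such that
$$
\mathbb E|\mathcal T_{j-1}\setminus\mathcal T_j|\le\delta'N,\qquad I(\Phi_j;G_j)\le\delta'N.\tag{9}
$$
Let $T=\mathcal T_{j-1}$, which is a function of $G_j$.

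The tuple $(T,V_j,A^j,\bar A^j)$ is a function of $(G_j,\Phi_j)$. Consider its law when $G_j$ and $\Phi_j$ are made independent. Then $(A^j,V_j)$ is independent of $T$. The vector $\bar A^j$ agrees with $A^j$ on $T$. Off $T$ it consists of fresh samples, because the functions $\psi_{j,i}$ are evaluated at different arguments. So $A^j$ and $\bar A^j$ are independent given $(A^j_T,V_j,T)$.

By (9) and data processing, the true law has divergence at most $\delta'N$ from this law. A mutual information, conditional or not, is the smallest divergence from a law with the corresponding independence. Therefore
$$
I(T;A^j,V_j)\le\delta'N,\qquad I(A^j;\bar A^j|A_T^j,V_j,T)\le\delta'N.\tag{10}
$$
Within $T$, the vectors $Z^j$ and $\bar Z^j$ differ exactly on $\mathcal T_{j-1}\setminus\mathcal T_j$. By (9), (10) and Fano's inequality,
$$
H(Z_T^j|A^j_T,V_j,T)\le I(Z^j_T;\bar Z^j_T|A^j_T,V_j,T)+H(Z_T^j|\bar Z_T^j,T)\le N\omega(\delta).
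$$
Together with (7) and (10), this verifies the hypotheses of Lemma 4. We conclude that
$$
H(T)\le N\omega(\delta).\tag{11}
$$

*Step 4: $(X,U)$ nearly determines $Y$.* Let $\Gamma=(X,Y,\Phi_1,\dots,\Phi_J,L)$. Then
$$
H(Y|X,U)=H(\bar Y|X,Y,U)=H(\bar Y|\Gamma)-I(\bar Y;\phi|\Gamma).\tag{12}
$$
We have $\bar Y_T=Y_T$ and $(X,\bar Y)\sim P_{XY}$. By (11) and Lemma 2,
$$
H(\bar Y|\Gamma)\le H(T)+H(\bar Y_{T^c}|X,T)\le\mathbb E\sum_{i\notin T}H_i+N\omega(\delta).
$$

Given $(\Gamma,\bar Y)$, the set $T$ and the records $R^J,\bar R^J$ are fixed, and $R_i^J\ne\bar R_i^J$ for $i\notin T$. Since $M=\bar M$, the conditional law of $\phi$ is supported on the event that $\phi_i(R_i^J)=\phi_i(\bar R_i^J)$ for all $i\notin T$. Under the law of $\phi$ given $\Gamma$ alone, this event has probability $2^{-\sum_{i\notin T}L_i}$. Hence
$$
I(\bar Y;\phi|\Gamma)\ge\mathbb E\sum_{i\notin T}L_i\ge\mathbb E\sum_{i\notin T}H_i-N\omega(\delta),
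$$
where the last step uses (11) and the second part of Lemma 2. Substituting both bounds in (12) gives $H(Y|X,U)\le N\omega(\delta)$.

*Step 5: leakage and utility.* Since $M$ is a function of $(Y,\Pi)$,
$$
\sum_iH_i\ \ge\ H(M|\Pi)\ \ge\ H(M|X,\Pi)=\sum_iH_i-H(Y|X,U).
$$
It follows that $I(X;U)=I(X;M|\Pi)\le N\omega(\delta)$.

The numbers $d_i=H_i-H(M_i|M_{<i},\Pi)$ are nonnegative, and the same display shows that they sum to at most $N\omega(\delta)$. By (8),
$$
I(Y_S;U)\ge H(M_S|\Pi)-H(M_S|Y_S,\Pi)\ge\sum_{i\in S}(H_i-d_i)-J\,r(S).
$$
Sum over the users. We have $\mu_i\le1$, and (6) gives $J\langle r(S)\rangle\le2\delta N$. This proves the utility bound. ∎

## Appendix C: Necessity in Theorem 3(b)

It suffices to take $d=\lceil c\sqrt m\rceil$ for a fixed $c>0$, and to find demand systems with $\beta$ bounded away from zero for all large $m$.

For any $C$, put $g(S)=H(C_S)-|S|/2+\Delta(C)$. This function is submodular, and it is nonnegative by (3). Adding one element changes it by at most $1/2$. For a uniformly random set $B$, we have $\mathbb Eg(B)=N/4$.

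*A random set on which $g$ is large.* Fix a small absolute constant $\rho>0$. A random choice and Hoeffding's inequality give characters $\chi_1,\dots,\chi_n$ of $\mathbb F_2^m$, with $m\le n=O(m)$, such that $\frac1n\sum_s\chi_s(z)\le\rho$ for all $z\ne0$. Let
$$
G(z)=n^{-1/2}\sum_s\xi_s\chi_s(z),\qquad G'(z)=\sqrt\rho\,\zeta+\sqrt{1-\rho}\,\zeta_z,
$$
where the $\xi_s$, $\zeta$ and $\zeta_z$ are independent standard normal variables.

We use the supermodular form of Slepian's inequality [23]: for centered Gaussian vectors with equal variances, increasing the covariances cannot increase the mean of a bounded submodular function. The correlations of $G$ are at most $\rho$, so
$$
\mathbb Eg(\{G>0\})\ge\mathbb Eg(\{G'>0\})\ge N/4-O(\sqrt\rho N)\ge N/5.
$$
The middle step compares $\{G'>0\}$ with the uniformly random set $\{z:\zeta_z>0\}$.

*Approximation by a bounded number of polynomials.* Fix a small $\delta>0$, and let $w_s$ be the integer nearest to $\xi_s/\delta$. Split $[n]$ into $k_1$ nearly equal groups, and let $F_j(z)$ be the sum of $w_s\chi_s(z)$ over group $j$. The rounding errors are independent and symmetric. Thus $\tilde G=\delta n^{-1/2}\sum_jF_j$ satisfies $\mathbb E(G(z)-\tilde G(z))^2\le\delta^2$ for each $z$.

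Choose $b$ with $d/2<2^b\le d$. Since $\mathbb EF_j(z)^4=O(n^2k_1^{-2}\delta^{-4})$, a large constant $k_1=k_1(c,\delta)$ ensures
$$
\Pr\{|F_j(z)|\ge2^{b-1}\text{ for some }j\}\le\delta .
$$
Modulo $2^b$, the number $F_j(z)+2^{b-1}$ is a sum, with repetitions, of bits that are affine in $z$. By Lucas' theorem, its $l$th binary digit, for $l<b$, is the elementary symmetric polynomial of degree $2^l$ in these bits. It therefore has degree at most $d$ in $z$.

Keep the top $k_2$ of the $b$ digits for each $j$. For a large constant $k_2$, these $k=k_1k_2$ polynomials determine $\tilde G(z)$ within $\delta$, except on the event above. They thus estimate $G(z)$ within $2\sqrt\delta$ with probability at least $1-2\delta$, and they give its sign with probability $1-O(\sqrt\delta)$. For small $\delta$, some Boolean combination $\hat S$ of the $k$ polynomials therefore satisfies
$$
\mathbb E|\hat S\,\triangle\,\{G>0\}|\le N/5,\qquad\text{and hence}\qquad \mathbb Eg(\hat S)\ge N/10.
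$$

*The demand system.* Draw $\xi$, and then choose uniformly one of the $2k$ sets defined by these polynomials and their complements. Let $\mathcal D$ be the law of the chosen set. It does not depend on $C$.

Nonnegativity and submodularity give $g(S\cap S')\le g(S)+g(S')$, and the same bound for $g(S\cup S')$. Writing $\hat S$ in disjunctive normal form, with $\emptyset=S\cap S^c$ if needed, yields
$$
N/10\le\mathbb Eg(\hat S)\le2^k\cdot2k\,\langle g(S)\rangle=2^{k+1}k\,\big(\Theta(C)+\Delta(C)\big).
$$
Thus $\beta(\mathcal D)\ge(40k2^k)^{-1}$, where $k$ depends only on $c$. ∎

## References

[1] A. Zamani, T. J. Oechtering, and M. Skoglund, "Multi-user privacy mechanism design with non-zero leakage," arXiv:2211.15525, 2022.

[2] A. Makhdoumi, S. Salamatian, N. Fawaz, and M. Médard, "From the information bottleneck to the privacy funnel," in *IEEE Information Theory Workshop*, 2014.

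[3] B. Rassouli and D. Gündüz, "On perfect privacy," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, 2021.

[4] Y. Y. Shkel, R. S. Blum, and H. V. Poor, "Secrecy by design with applications to privacy and compression," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[5] A. Zamani, T. J. Oechtering, and M. Skoglund, "Bounds for privacy-utility trade-off with non-zero leakage," arXiv:2201.08738, 2022.

[6] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[7] S. E. Coban, Y. Y. Shkel, and E. Telatar, "Structure and complexity of perfect functional representations," arXiv:2611.25094, 2026.

[8] T.-Y. Liu and I.-H. Wang, "Robust privatization with multiple tasks and the optimal privacy-utility tradeoff," arXiv:2010.10081, 2020.

[9] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

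[10] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[11] C. Thommesen, "The existence of binary linear concatenated codes with Reed–Solomon outer codes which asymptotically meet the Gilbert–Varshamov bound," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[12] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[13] R. Smolensky, "Algebraic methods in the theory of lower bounds for Boolean circuit complexity," in *ACM STOC*, 1987.

[14] G. Reeves and H. D. Pfister, "Reed–Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[15] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu, and R. Urbanke, "Reed–Muller codes achieve capacity on erasure channels," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

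[16] C. Chekuri, R. Ueltzen, and J. Vondrák, "Universal set families for maximization of nonnegative submodular and XOS functions," arXiv:2609.19528, 2026.

[17] M. Adamczyk, R. Ueltzen, and J. Vondrák, "Optimal universal sets for submodular functions," arXiv:2611.23637, 2026.

[18] M. Madiman and P. Tetali, "Information inequalities for joint distributions, with interpretations and applications," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[19] R. Alicki and M. Fannes, "Continuity of quantum conditional information," *J. Phys. A*, vol. 37, 2004.

[20] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[21] A. Juels and M. Wattenberg, "A fuzzy commitment scheme," in *ACM CCS*, 1999.

[22] T. Kasami, S. Lin, and W. W. Peterson, "Some results on cyclic codes which are invariant under the affine group and their applications," *Information and Control*, vol. 11, 1967.

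[23] A. Müller, "Stochastic ordering of multivariate normal distributions," *Ann. Inst. Statist. Math.*, vol. 53, 2001.
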